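# Robust concepts and random signs: The exact cost of discrete weights

Claude

*Autonomous unpublished manuscript*

**Abstract** A robust half-space survives projection through a layer of $k$ neurons with independent random weights. Does it matter how the weights are distributed? For every symmetric, strictly sub-Gaussian weight distribution, we determine the exact exponential rate in $k$ at which the worst-case error of the best projected half-space decays. For $\pm1$ weights and robustness $\ell$, the rate is
$$\min\left\{\frac12\ln\frac1{1-\ell^2},\ \ \ln\frac{2}{1+e^{-\ell^2/(1-\ell^2)}}\right\}.$$
The first term is the rate of normal weights, and no random linear map does better. Thus random signs are optimal precisely when $\ell\le 0.835\ldots$. The half-space used in the standard analysis, given by the projected normal vector, falls short of this rate for every $\ell$, and we find its exact rate too. The proofs rest on two sharp inequalities for random signs. Finally, the error decays exponentially if and only if the weights have an exponential moment, which is less than is needed to preserve distances.

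**Keywords** Learning · Random projection · Robust concepts · Error exponents · Rademacher sums

## 1. Introduction

Random projection is appealing as a model of perception because it asks so little of the hardware. Arriaga and Vempala (2006) showed that one layer of neurons with independent weights compresses an example to a short summary from which a robust concept can still be learned. They proved the same guarantees for normal weights and for weights that are just $+1$ or $-1$, and the two choices are commonly treated as interchangeable. But the guarantees are only upper bounds. Is anything about the *concept* lost when each weight is reduced to its sign?

Two examples suggest opposite answers. Suppose first that the concept is a vote among a great many attributes. A sum of many random signs is nearly normal, so the two kinds of neurons should behave alike. Now suppose the concept is "$x_1+x_2>0$". A neuron that gives opposite signs to these two attributes is blind to their sum. With probability $2^{-k}$ all $k$ neurons are blind, however robust the concept is. Normal weights have no such defect.

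We show that, in the worst case, these are the only two examples that matter. The first governs up to robustness $\ell_*=0.835\ldots$. In that range $\pm1$ weights need asymptotically no more neurons than the best random linear summary. Above $\ell_*$ the second example takes over, and signs are strictly worse. The measure of quality, an *error exponent*, is defined in Section 2.

The proof has two parts. In Section 4.1 we show, for a whole class of weight distributions, that the exponent is determined by the largest possible value of $\mathsf E(e^{-sU^2/2})$. Here $U$ is the response of one neuron to a unit vector and $s=\ell^2/(1-\ell^2)$. In Section 3 we solve this extremal problem for random signs.

The usual way to show that a half-space survives is to project its normal vector along with the examples. With $\pm1$ weights, this turns out to lose something at every robustness. In Section 4.2 we prove that the projected normal is, in the worst case, exactly as reliable in the exponent as the test that tells a fair coin from one of bias $\ell$ by checking whether the observed bias reaches $\ell$. The resulting bound holds for every $k$ and is below $e^{-\ell^2k/2}$. It comes from the second inequality of Section 3, which bounds the entropy of dependent signs by a determinant.

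Section 4.3 gives the consequences for learning. Section 4.4 identifies the weight distributions that achieve any exponential rate at all.

### 1.1. Related work

Projections with $\pm1$ entries were analyzed by Arriaga and Vempala (2006) and Achlioptas (2003). Their effect on *lengths* has been studied closely. Burr, Gao and Knoll (2018) found the optimal dimension for small distortion, and Skorski and Temperoni (2023) found the extremal moments of the distortion for signs. Garivier and Pilliat (2025) showed that all strictly sub-Gaussian weights satisfy the usual length guarantee with the same constants. They also noted that, for the sparse weights of Achlioptas, $\mathsf E(e^{-sU^2/2})$ can exceed its normal value.

For *labels*, the closest work is on the probability that projection flips the sign of an inner product. Durrant and Kabán (2013) computed it exactly for normal weights. Their formula already gives the exponent $-\frac12\ln(1-\ell^2)$ for the projected normal in that case. For signs, the bounds we know of are $4e^{-(\ell^2-\ell^3)k/4}$ (Arriaga & Vempala, 2006, Corollary 2) and $e^{-\ell^2k/8}$ (Kabán & Durrant, 2017, Lemma 1.3). McVay, Liu and Narayanan (2022) give conditions, up to constants, for separability after a sub-Gaussian projection. To our knowledge, no exact exponent was known for non-normal weights.

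Our first inequality is a relative of Haagerup's (1981) sharp Khintchine inequality, where the extremizer also switches between two equal coefficients and the normal limit. We borrow the reduction to powers of a single cosine from Haagerup and from Ball (1986), and use a sign-change argument in the spirit of Nazarov and Podkorytov (2000). Comparison results for test functions with a convex fourth derivative, such as that of Gao and Qian (2026), do not cover $e^{-t^2/2}$.

Our second inequality is a discrete counterpart of the Gaussian maximum-entropy bound. Wainwright and Jordan (2006) use a different determinant bound for binary vectors, obtained by smoothing, which is not tight even for independent signs.

## 2. The model

Examples are unit vectors in $\mathbf R^n$ drawn from a distribution $\mathcal D$. A concept is a half-space with unit normal $h$, and $label(x)=\operatorname{sign}(h\cdot x)$. For $0<\ell<1$, the pair $(h,\mathcal D)$ is *$\ell$-robust* if $|h\cdot x|\ge\ell$ with probability 1.

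A *weight distribution* is a distribution $\mu$ on $\mathbf R$ that is symmetric about the origin and has variance 1. A layer of $k$ neurons is an $n\times k$ matrix $R$ with independent entries from $\mu$, and the summary of $x$ is $R^Tx$. We write $R_1,\dots,R_k$ for the columns, $r=(r_1,\dots,r_n)$ for a generic column, and $g$ for a standard normal variable. The error of $w\in\mathbf R^k$ is
$$\operatorname{err}(w,R)=\mathsf P_{\mathcal D}\big(label(x)\,w\cdot R^Tx\le0\big).$$

**Definition 1.** Let
$$\mathcal E_k(\mu,\ell)=\sup\ \mathsf E_R\Big(\inf_{w}\operatorname{err}(w,R)\Big),$$
where the supremum is over all $n$ and all $\ell$-robust pairs in $\mathbf R^n$. The *error exponent* of $\mu$ is
$$\beta_\mu(\ell)=\lim_{k\to\infty}-\frac1k\ln\mathcal E_k(\mu,\ell),$$
when the limit exists.

If $0<\beta_\mu(\ell)<\infty$, then $(1+o(1))\ln(1/\epsilon)/\beta_\mu(\ell)$ neurons are necessary and sufficient to preserve each $\ell$-robust half-space with expected error $\epsilon$, as $\epsilon\to0$.

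We call $\mu$ *strictly sub-Gaussian* if $\mathsf E(e^{tr_1})\le e^{t^2/2}$ for all $t$. Examples are $N(0,1)$, random signs, the uniform distribution on $[-\sqrt3,\sqrt3]$, and the sparse distribution that takes the values $-\sqrt3,0,\sqrt3$ with probabilities $\frac16,\frac23,\frac16$ (see Garivier & Pilliat, 2025). For such $\mu$ and $\|z\|\le1$, the variable $Z=z\cdot r$ satisfies
$$\mathsf E(e^{tZ})\le e^{t^2/2},\qquad \mathsf E(e^{\alpha Z^2})=\mathsf E(e^{\sqrt{2\alpha}\,gZ})\le\frac1{\sqrt{1-2\alpha}}\quad(0\le\alpha<\tfrac12).\tag{1}$$

The quantity that will determine the exponent is
$$M_\mu(s)=\sup_{n,\ \|u\|=1}\mathsf E\big(e^{-s(u\cdot r)^2/2}\big),\qquad s\ge0 .$$
It is positive, and it is $\frac12$-Lipschitz in $s$ because $\mathsf E((u\cdot r)^2)=1$.

### 2.1. Connection to existing measures

If we insist on $w=R^Th$ in Definition 1, we get the worst-case *flipping probability* $\mathsf P(R^Th\cdot R^Tx\le0)$ of Durrant and Kabán (2013). This in turn is at most the probability that the length of $h+x$ or $h-x$ is sufficiently distorted. A learner is free to use any half-space in $\mathbf R^k$, and we will see that both of these steps can lose.

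## 3. The main tools: two inequalities for random signs

In this section the $r_i$ are independent uniform signs. Put
$$A(s)=\frac1{\sqrt{1+s}},\qquad B(s)=\frac{1+e^{-s}}2 .$$
The function $\ln(B/A)$ vanishes at 0 and tends to infinity. Its derivative has the sign of $e^s-1-2s$, which is first negative and then positive. So there is a unique $s_*>0$ with $A(s_*)=B(s_*)$, and $A>B$ on $(0,s_*)$ while $A<B$ beyond it. Evaluating at two points gives $2.3<s_*<2.32$.

We will use the following identity, obtained by completing the square:
$$\mathsf E\big(e^{-(b+\sqrt c\,g)^2/2}\big)=A(c)\,e^{-b^2/(2(1+c))}.\tag{2}$$

**Lemma 1.** *For every $p\ge2$,*
$$C_p:=\mathsf E\big(|\cos(\sqrt{s_*/p}\;g)|^p\big)\le A(s_*)=B(s_*).$$

**Proof:** Write $s=s_*$. First let $p=2+2t$ with $0\le t\le1$. By the AM–GM inequality,
$$|\cos\theta|^p\le(1-t)\cos^2\theta+t\cos^4\theta=\frac{1+\cos2\theta}2-t\,\frac{1-\cos4\theta}8 .$$
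With $q=e^{-s/(1+t)}$, taking expectations gives
$$C_p\le\frac{1+q}2-t\,\frac{1-q^4}8.$$
Setting $v=s/(1+t)$, we have $dq/dt=v^2e^{-v}/s\le4/(e^2s)<0.24$. Also $q^4\le e^{-2s}<0.02$. Therefore
$$C_p\le B(s)+0.12\,t-0.1225\,t\le B(s).$$

Now let $p\ge4$. Since $\ln\cos\theta\le-\theta^2/2-\theta^4/12$ for $|\theta|<\pi/2$, every real $\theta$ satisfies
$$|\cos\theta|^p\le e^{-p\theta^2/2-p\theta^4/12}+\sum_{j\ne0}e^{-p(\theta-j\pi)^2/2}.$$
Take expectations at $\theta=\sqrt{s/p}\,g$. Rescaling $g$ in the first term and using (2) in the others, we get
$$\frac{C_p}{A(s)}\le\mathsf E\big(e^{-cg^4/p}\big)+2\sum_{j\ge1}e^{-\frac{pj^2\pi^2}{2(1+s)}},\qquad c=\frac{s^2}{12(1+s)^2}\in(0.04,\,0.041).$$
Using $e^{-y}\le1-y+y^2/2$, the first term is at most
$$1-\frac{3c}p+\frac{105c^2}{2p^2}\le1-\frac{0.09}p .$$
Since $\pi^2/(2(1+s))>1.48$, the second is at most $3e^{-1.48p}\le12e^{-5.92}/p<0.04/p$. Their sum is less than 1. □

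The main theorem of this section evaluates $M_\mu$ for signs.

**Theorem 1.** *For every unit vector $u$ and every $s\ge0$,*
$$\mathsf E\big(e^{-s(u\cdot r)^2/2}\big)\le\max\left\{\frac1{\sqrt{1+s}},\ \frac{1+e^{-s}}2\right\}.$$
*The right-hand side is the supremum over all $n$ and $u$.*

**Proof:** The vector $(1,1)/\sqrt2$ gives $B(s)$, and $(1,\dots,1)/\sqrt n$ gives $A(s)$ in the limit. For the inequality, let $f(t)=e^{-t^2/2}$ and
$$F(a)=\mathsf E(f(a\cdot r))=\mathsf E\Big(\prod_i\cos(a_ig)\Big).$$
We must bound $F(a)$ when $\|a\|^2=s$. We do this at $s=s_*$ and then deduce the other values.

*Case 1: $s=s_*$ and $a_i^2\le s/2$ for all $i$.* Discard the zero coordinates and let $p_i=s/a_i^2\ge2$. Then $\sum_i1/p_i=1$. By Hölder's inequality and Lemma 1,
$$F(a)\le\prod_iC_{p_i}^{1/p_i}\le B(s).$$

*Case 2: $s=s_*$ and, say, $a_1^2>\sigma:=s/2$.* We may assume $a_1>0$. Write
$$a\cdot r=\sqrt{s-y}\;r_1+\sqrt y\,X,$$
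where $0\le y<\sigma$ and $X$ is a linear combination, of variance 1, of signs independent of $r_1$. Define
$$\varphi_y(t)=\frac{f(\sqrt{s-y}+t)+f(\sqrt{s-y}-t)}2,\qquad \psi(y,\xi)=e^{-\sigma-y(\xi^2-1)/2}\cosh(\sigma\xi).$$
Then $F(a)=\mathsf E(\varphi_y(\sqrt y\,X))$. For $0\le y\le\sigma$,
$$\varphi_y(\sqrt y\,\xi)=e^{-\sigma-y(\xi^2-1)/2}\cosh\big(\sqrt{y(s-y)}\,\xi\big)\le\psi(y,\xi),\tag{3}$$
with equality at $y=\sigma$.

Let $y_0=\sigma\tanh\sigma$. The function $t\mapsto\ln\cosh(\sigma\sqrt t)$ is concave, since $\tanh(v)/v$ decreases, and its slope at $t=1$ is $y_0/2$. Hence
$$\psi(y_0,\xi)\le\psi(y_0,1)=B(s)\quad\text{for every real }\xi.\tag{4}$$
Also $\mathsf E(\psi(\sigma,X))=\mathsf E(f(\sqrt\sigma\,r_1+\sqrt\sigma X))\le B(s)$ by Case 1. Since $\psi$ is convex in $y$, it follows from (3) that $F(a)\le B(s)$ whenever $y_0\le y\le\sigma$.

Suppose instead that $y<y_0$. Put $b=\sqrt{s-y}$ and $b_0=\sqrt{s-y_0}<b$. For $t\ge0$, let $t_0=t-b+b_0$. Then $b_0-t_0=b-t$ and $|b_0+t_0|\le b+t$. Together with (3) and (4), this gives
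$$\varphi_y(t)\le\varphi_{y_0}(t_0)\le B(s).$$
As $\varphi_y$ is even, again $F(a)\le B(s)$.

*Case 3: $s<s_*$.* Define $c>0$ by $(1+c)(1+s)=1+s_*$. Append $N$ coordinates equal to $\sqrt{c/N}$ to the vector $\sqrt{1+c}\,a$. The result has squared length $s_*$, so the first two cases apply to it. Letting $N\to\infty$ and using the central limit theorem and (2),
$$A(s_*)\ge\mathsf E\big(f(\sqrt{1+c}\;a\cdot r+\sqrt c\,g)\big)=A(c)F(a).$$
That is, $F(a)\le A(s)$.

*Case 4: $s>s_*$.* Let $Y=(u\cdot r)^2$ and let $Y'$ be uniform on $\{0,2\}$. Put $\Delta(y)=\mathsf P(Y\le y)-\mathsf P(Y'\le y)$. Both variables have mean 1, so $\int_0^\infty\Delta=0$. For $t>0$,
$$\mathsf E(e^{-tY/2})-B(t)=\frac t2\int_0^\infty\Delta(y)e^{-ty/2}\,dy .\tag{5}$$
The function $\Delta$ is nondecreasing on $[0,2)$ and nonpositive on $[2,\infty)$. So for some $y_1\in[0,2]$ it is nonnegative on $(y_1,2)$ and nonpositive outside $[y_1,2]$. If $y_1=2$, we are done by (5).

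Otherwise, note that $e^{-sy/2}$ is an increasing convex function of $e^{-s_*y/2}$. Taking the chord through the points $y=y_1$ and $y=2$, we find $\kappa>0$ and $\kappa'$ such that
$$e^{-sy/2}-\kappa e^{-s_*y/2}-\kappa'$$
is nonpositive on $[y_1,2]$ and nonnegative elsewhere. Multiplying by $\Delta$ and integrating,
$$\int_0^\infty\Delta(y)e^{-sy/2}\,dy\le\kappa\int_0^\infty\Delta(y)e^{-s_*y/2}\,dy\le0 .$$
The last step is the theorem at $s_*$. Now (5) completes the proof. □

Our second tool concerns *dependent* signs. Let $H$ denote entropy, with natural logarithms. A sign with mean $t$ has entropy $\ln2-I(t)$, where
$$I(t)=\frac{1+t}2\ln(1+t)+\frac{1-t}2\ln(1-t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)} .$$

**Theorem 2.** *Let $X$ be any random vector in $\{-1,1\}^n$ and let $\Sigma=\mathsf E(XX^T)$. Then*
$$H(X)\le n\ln2-I\big(\sqrt{1-\det\Sigma}\big).$$

Equality holds when the signs are unbiased, two of them are correlated, and the rest are independent of each other and of this pair. So the bound is attained for every value of the determinant.

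**Proof:** By the series above, $J(t)=I(\sqrt t)$ is increasing and convex on $[0,1]$. Let $m_i=\mathsf E(X_i\mid X_1,\dots,X_{i-1})$. Let $v_i\in[0,1]$ be the squared $L^2$ distance from $X_i$ to the linear span of $X_1,\dots,X_{i-1}$.

Since $\Sigma$ is the Gram matrix of the $X_i$, we have $\det\Sigma=\prod_iv_i$. Since conditional expectation is the best predictor, $v_i\ge1-\mathsf E(m_i^2)$. By the chain rule and Jensen's inequality,
$$n\ln2-H(X)=\sum_i\mathsf E(J(m_i^2))\ge\sum_iJ(1-v_i).$$

It remains to show that this sum is at least $J(1-\prod_iv_i)$. That is clear if some $v_i=0$. Otherwise consider the function $\tau\mapsto J(1-e^{-\tau})$ on $[0,\infty)$. In terms of $t=1-e^{-\tau}$, its derivative is
$$(1-t)J'(t)=\frac12-\sum_{j\ge1}\frac{t^j}{4j^2-1},$$
which is decreasing. So the function is concave and vanishes at 0, and is therefore subadditive. Apply this to the numbers $\tau_i=-\ln v_i$. □

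## 4. Preserving half-spaces with the fewest neurons

From now on,
$$s=\frac{\ell^2}{1-\ell^2}.$$
For an example at distance exactly $\ell$ from the boundary, this is the ratio of signal (the squared component along $h$) to noise (the rest).

### 4.1. The best half-space

With normal weights, the responses of a neuron to orthogonal vectors are independent. The next lemma, proved in the appendix, says that other weights behave in the same way provided the two vectors have no large coordinate in common.

**Lemma 2.** *Let $\mu$ be strictly sub-Gaussian and let $t,\gamma>0$. The following holds for all sufficiently small $\eta>0$, uniformly in $n$. If $\|u\|=1$, $\|z\|\le1$, $u\cdot z=0$ and $|u_iz_i|\le\eta$ for all $i$, then $U=u\cdot r$ and $Z=z\cdot r$ satisfy*
$$\mathsf E\big(e^{-tU^2-\sqrt t\,UZ}\big)\le M_\mu(t)+\gamma .$$

The plan is to choose $w$ so that it cancels exactly all the noise carried by the large coordinates of $h$, and to apply the lemma to the noise that is left. Separating large from small coordinates is standard in the study of threshold functions (Servedio, 2007). The cancellation is done with the least-squares filter of Capon (1969).

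**Theorem 3.** *Let $\mu$ be a strictly sub-Gaussian weight distribution, $0<\ell<1$, and $M=M_\mu(s)$. Then*
$$\beta_\mu(\ell)=-\ln M .$$
*More precisely, for $0<\gamma<M$ there are constants $C,c>0$, depending only on $\mu,\ell,\gamma$, with the following properties.*

1. *For all $n$ and $k$ there is a rule $w=w(R,h)$ such that every unit vector $x$ with $h\cdot x\ge\ell$ satisfies*
$$\mathsf P_R(w\cdot R^Tx\le0)\le C(M+\gamma)^k.$$
2. *For every $k$ there is an $\ell$-robust pair $(h,\mathcal D)$ on which every classifier of $R^Tx$ has expected error at least $c(M-\gamma)^k$. The classifier may be nonlinear and may depend on $R$, $h$ and $\mathcal D$.*

**Proof:** The formula for $\beta_\mu$ follows from the two parts, with part 1 applied to $label(x)\,x$.

We begin with part 1. Choose $0<\ell'<\ell$ so that $t=\ell'^2/(1-\ell'^2)$ satisfies $M_\mu(t)\le M+\gamma/3$. Choose $0<\eta<\ell-\ell'$ so that Lemma 2 holds for $t$ and $\gamma/3$, and so that $e^\eta(M+2\gamma/3)\le M+\gamma$.

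*Claim 1.* There are a subspace $V$ of dimension at most $d=\eta^{-4}+1$ and a unit vector $h'\in V$ such that

(a) $h'\cdot x\ge\ell'$ for every unit vector $x$ with $h\cdot x\ge\ell$;

(b) $|u_iz_i|\le\eta$ for all $i$, whenever $u\in V$ and $z\perp V$ have length at most 1.

To see this, let $S=\{i:|h_i|>\eta^2\}$, so that $|S|\le\eta^{-4}$. Write $h=h_S+\bar h$, where $h_S$ is the restriction of $h$ to $S$.

If $\|\bar h\|\ge\eta$, let $V$ be spanned by $\bar h$ and the coordinate vectors $e_i$, $i\in S$, and let $h'=h$. Then $z_i=0$ on $S$, and $|u_i|\le|h_i|/\|\bar h\|\le\eta$ outside $S$.

If $\|\bar h\|<\eta$, let $V$ be spanned by these $e_i$ alone, and let $h'=h_S/\|h_S\|$. Then $u_iz_i=0$ for all $i$, and $h'\cdot x\ge\ell-\eta$. This proves the claim.

Given $R$, let $v$ be the shortest minimizer of $\|R^Tv\|$ subject to $v\in V$ and $v\cdot h'=1$. Our rule is
$$w=R^Tv .$$
Note that $\|v\|\ge1$. By minimality, $w\cdot R^Ty=0$ for every $y\in V$ orthogonal to $h'$.

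Fix a unit vector $x$ with $h\cdot x\ge\ell$. By (a), its component orthogonal to $V$ can be written as $\sqrt{1-\ell'^2}\,z$ with $\|z\|\le1$. The vector $z$ does not depend on $R$. The component of $x$ in $V$ is $(h'\cdot x)v+y$, with $y\in V$ orthogonal to $h'$. Hence
$$w\cdot R^Tx=(h'\cdot x)\|R^Tv\|^2+\sqrt{1-\ell'^2}\;R^Tv\cdot R^Tz .$$
Define
$$Q(u)=t\|R^Tu\|^2+\sqrt t\,R^Tu\cdot R^Tz .$$
Since $h'\cdot x\ge\ell'$ and $\|v\|\ge1$, the event $w\cdot R^Tx\le0$ implies $Q(v/\|v\|)\le0$. So it suffices to bound the probability that $Q\le0$ somewhere on the unit sphere of $V$.

Choose $K$ with $\sqrt2\,e^{-K/4}\le M$. By (1) and Markov's inequality, a fixed unit vector $b$ has $\|R^Tb\|^2>Kk$ with probability at most $M^k$. Apply this to an orthonormal basis of the span of $V$ and $z$. Except with probability $(d+1)M^k$, the squared operator norm of $R^T$ on that span is at most $(d+1)Kk$. In that case $Q$ is $Lk$-Lipschitz on the unit sphere of $V$, where $L=(2t+\sqrt t)(d+1)K$.

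Fix an $(\eta/L)$-net of this sphere, of size at most $(1+2L/\eta)^d$. If $Q$ is $Lk$-Lipschitz and is nonpositive somewhere, then $Q(u)\le\eta k$ for some $u$ in the net. For a fixed $u$, the independence of the columns, (b) and Lemma 2 give
$$\mathsf P(Q(u)\le\eta k)\le e^{\eta k}\,\mathsf E\big(e^{-Q(u)}\big)\le e^{\eta k}(M+2\gamma/3)^k\le(M+\gamma)^k .$$
This proves part 1 with $C=d+1+(1+2L/\eta)^d$.

For part 2, choose $\theta>0$ and a unit vector $u\in\mathbf R^n$ such that
$$\mathsf E\big(e^{-(1+\theta)s(u\cdot r)^2/2}\big)\ge M-\gamma .$$
In $\mathbf R^{n+N}$, let $h=(u,0)$ and $x=(y\ell u,\sqrt{1-\ell^2}\,\zeta)$. Here $y$ is a uniform sign, which is the label, and $\zeta$ is an independent uniform unit vector in $\mathbf R^N$. Let $R'$ consist of the first $n$ rows of $R$ and $R''$ of the others. Then
$$\frac{R^Tx}{\sqrt{1-\ell^2}}=y\sqrt s\,R'^Tu+R''^T\zeta .$$

Given $R$, the last term is distributed as $(R''^TR''/N)^{1/2}\sqrt N\,\zeta_{[k]}$, where $\zeta_{[k]}$ denotes the first $k$ coordinates of $\zeta$. Keep $k$ fixed and let $N\to\infty$. Then $R''^TR''/N$ tends to the identity almost surely, and $\sqrt N\zeta_{[k]}$ tends to a standard normal vector in total variation (Diaconis & Freedman, 1987).

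So the least error of any classifier tends to the least error in telling apart two standard normal distributions centered at $\pm\sqrt s\,R'^Tu$. This is $\Phi(-\sqrt s\,\|R'^Tu\|)$, where $\Phi$ is the normal distribution function. There is $c_\theta>0$ with $\Phi(-a)\ge c_\theta e^{-(1+\theta)a^2/2}$ for all $a\ge0$, and therefore
$$\mathsf E\big(\Phi(-\sqrt s\,\|R'^Tu\|)\big)\ge c_\theta(M-\gamma)^k .\tag{6}$$
By bounded convergence, part 2 holds with $c=c_\theta/2$ once $N$ is large. □

For normal weights, $M=A(s)=\sqrt{1-\ell^2}$. A standard averaging argument shows that no random linear map does better.

**Theorem 4.** *For $0<\gamma<\sqrt{1-\ell^2}$ there is $c>0$ such that the following holds for every $k$ and all sufficiently large $n$. For any distribution on $n\times k$ matrices $R$, there is an $\ell$-robust pair on which every classifier of $R^Tx$ has expected error at least $c(\sqrt{1-\ell^2}-\gamma)^k$.*

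**Proof:** Let $g_1,g_2,\dots$ be independent standard normals, and let $h$ be $(g_1,\dots,g_n)$ scaled to unit length. Let $x=y\ell h+\sqrt{1-\ell^2}\,\zeta$, where $y$ is a uniform sign and $\zeta$ is a uniform unit vector orthogonal to $h$.

For a fixed $R$, the summary is a function of the projection of $x$ to some $k$-dimensional subspace. By rotation invariance, the least error averaged over $h$ is at least what it is for the summary $\sqrt n\,x_{[k]}$.

As $n\to\infty$, $\sqrt n\,h_{[k]}$ tends to $G=(g_1,\dots,g_k)$ almost surely. Given $h$, the vector $\zeta_{[k]}$ is distributed as $(\mathrm{Id}-h_{[k]}h_{[k]}^T)^{1/2}$ applied to $k$ coordinates of a uniform unit vector in $\mathbf R^{n-1}$. So, as before, the averaged error tends to $\mathsf E(\Phi(-\sqrt s\,\|G\|))$, which is bounded below as in (6). The bound does not depend on $R$. Average it over $R$ and fix a suitable $h$. □

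Combining Theorems 1, 3 and 4 answers our question.

**Corollary 1.** *Let $\ell_*=\sqrt{s_*/(1+s_*)}=0.835\ldots$. The error exponent of $\pm1$ weights is*
$$\beta_{\pm}(\ell)=\begin{cases}\dfrac12\ln\dfrac1{1-\ell^2}&\text{if }\ell\le\ell_*,\\[3mm] \ln\dfrac2{1+e^{-\ell^2/(1-\ell^2)}}&\text{if }\ell\ge\ell_*.\end{cases}$$
*It is the best exponent of any random linear map if and only if $\ell\le\ell_*$.*

Weights with the same guarantee for lengths need not share this property.

**Corollary 2.** *For every $0<\ell<1$, the sparse distribution on $\{-\sqrt3,0,\sqrt3\}$ has a strictly smaller exponent than $N(0,1)$.*

**Proof:** Let $P(y)$ be the quadratic that agrees with $e^{-sy/2}$ at 0 and is tangent to it at 3. The third derivative of $e^{-sy/2}$ is negative, so $P(y)>e^{-sy/2}$ for all other $y\ge0$. The variables $r_1^2$ and $g^2$ have the same first two moments. Hence
$$M_\mu(s)\ge\mathsf E(e^{-sr_1^2/2})=\mathsf E(P(r_1^2))=\mathsf E(P(g^2))>A(s).\qquad\square$$

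### 4.2. The projected normal

We now turn to the customary choice $w=R^Th$.

**Theorem 5.** *Let $R$ have independent uniform $\pm1$ entries. For all $n,k$ and all unit vectors $h,x$ with $h\cdot x\ge\ell$,*
$$\mathsf P(R^Th\cdot R^Tx\le0)\le e^{-kI(\ell)}\le e^{-k\ell^2/2}.$$
*For every $\ell$, the exponent $I(\ell)$ is attained by a pair of vectors in the plane. Moreover, $I(\ell)<\beta_\pm(\ell)$ for all $0<\ell<1$.*

**Proof:** We condition on the bad event, as in Csiszár (1984). Let $\mathcal B$ be the set of sign matrices with $\sum_j(h\cdot R_j)(x\cdot R_j)\le0$, and assume it is nonempty. Draw a matrix uniformly from $\mathcal B$. All its columns have the same distribution. If $X$ is the first column and $\Sigma=\mathsf E(XX^T)$, then
$$\ln|\mathcal B|\le kH(X)\qquad\text{and}\qquad h^T\Sigma x\le0 .$$

We claim that $\det\Sigma\le1-\ell^2$. If $h=x$, then $\Sigma$ is singular. Otherwise let $c=h\cdot x$, and let $p,q$ be the unit vectors along $h+x$ and $h-x$. These are orthogonal. With $a=p^T\Sigma p$ and $b=q^T\Sigma q$,
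$$2h^T\Sigma x=(1+c)a-(1-c)b\le0 .$$
So $b-a\ge c(a+b)$, and
$$ab\le(1-c^2)\Big(\frac{a+b}2\Big)^2.$$
Extend $p,q$ to an orthonormal basis. By Hadamard's inequality, $\det\Sigma$ is at most the product of the diagonal entries in this basis. It is therefore at most $1-c^2$ times a product of $n$ nonnegative numbers whose sum is $\operatorname{tr}\Sigma=n$. The claim follows from the AM–GM inequality.

Theorem 2 now gives $|\mathcal B|\le2^{nk}e^{-kI(\ell)}$, which is the required bound.

For tightness, take $h=(\cos\theta,\sin\theta)$ and $x=(\sin\theta,\cos\theta)$ with $\sin2\theta=\ell$. Then
$$(h\cdot r)(x\cdot r)=\ell+r_1r_2 .$$
The bad event is that a sum of $k$ independent signs is at most $-\ell k$. By Stirling's formula, this has probability $e^{-kI(\ell)-O(\log k)}$.

Finally, for $\ell\le\ell_*$ we have $\beta_\pm(\ell)=\sum_j\ell^{2j}/(2j)>I(\ell)$. For $\ell>\ell_*$ we have $s>2.3$, so $(1+s)e^{-s}<\ln2$, and
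$$I(\ell)\le\ell^2\ln2=\ln2-\frac{\ln2}{1+s}<\ln2-e^{-s}\le\beta_\pm(\ell).\qquad\square$$

### 4.3. Learning

The rule in Theorem 3 uses $h$, but the learner only needs to know that a good half-space exists. We use the algorithm of Arriaga and Vempala (2006), with linear programming in place of the Perceptron Algorithm.

**Projection Algorithm:**

1. Draw an $n\times k$ matrix $R$ with independent entries from $\mu$.
2. Compute the summaries $R^Tx$ of $m$ labelled examples.
3. Find $w$ with $label(x)\,w\cdot R^Tx\ge1$ for all of them, and output $R$ and $w$.

We recall the following consequence of the VC theorem (Blumer et al., 1989). There is an absolute constant $C_0$ such that, for any distribution on $\mathbf R^k\times\{-1,1\}$ and a sample of size
$$m=\left\lceil\frac{C_0}\epsilon\Big(k\ln\frac2\epsilon+\ln\frac2\delta\Big)\right\rceil,$$
with probability at least $1-\delta/2$ every half-space consistent with the sample has error at most $\epsilon$.

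**Corollary 3.** *With this $m$, the algorithm learns an $\ell$-robust half-space to error $\epsilon$ with probability at least $1-\delta$ in each of the following cases.*

1. *The weights are signs and $k\ge\ln(2m/\delta)/I(\ell)$. In particular, $k\ge(2/\ell^2)\ln(2m/\delta)$ suffices.*
2. *The weights are strictly sub-Gaussian and $k=(1+o(1))\ln(1/(\epsilon\delta))/\beta_\mu(\ell)$, for a suitable term $o(1)$ that vanishes as $\epsilon\delta\to0$ with $\mu$ and $\ell$ fixed.*

**Proof:** Apply Theorem 5 or part 1 of Theorem 3 to each of the $m$ examples and add up. In the second case, note that $\ln(2m/\delta)=(1+o(1))\ln(1/(\epsilon\delta))$. Step 3 is thus feasible with probability at least $1-\delta/2$. Now apply the VC theorem for each fixed $R$. □

### 4.4. Heavier tails

To preserve lengths with exponentially small failure probability, the weights must have Gaussian tails, because
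$$\mathsf P(\|R^Te_1\|^2\ge2k)\ge\mathsf P(r_1^2\ge2k).$$
Concepts need less.

**Theorem 6.** *For any weight distribution $\mu$, the following are equivalent.*

1. *$\mathsf E(e^{a|r_1|})<\infty$ for some $a>0$.*
2. *There is $c>0$ such that $\mathcal E_k(\mu,\ell)\le e^{-c\ell^2k}$ for all $k$ and $\ell$.*
3. *$\mathcal E_k(\mu,\ell)$ decays exponentially in $k$ for some $0<\ell<1$.*

**Proof:** Assume statement 1. For a unit vector $u$ we have $\mathsf E((u\cdot r)^4)\le\max\{3,\mathsf E(r_1^4)\}=:\kappa^{-2}$, so $\mathsf E|u\cdot r|\ge\kappa$ by Hölder's inequality. The set
$$\{\mathsf E(\phi(r)\,r):\ \phi:\mathbf R^n\to[-1,1]\text{ measurable}\}$$
is compact and convex, with support function $u\mapsto\mathsf E|u\cdot r|$. It therefore contains $\kappa h$. Take the corresponding $\phi$ and let $w_j=\phi(R_j)$.

If $x$ is a unit vector with $h\cdot x\ge\ell$, then $w\cdot R^Tx$ is a sum of $k$ independent copies of $T=\phi(r)(x\cdot r)$, and $\mathsf E(T)\ge\kappa\ell$. By statement 1 there are $t_0,C_1>0$ with $\mathsf E(e^{tr_1})\le e^{C_1t^2}$ for $|t|\le t_0$. Since $|T|\le|x\cdot r|$, this gives $\mathsf E(e^{t_0|T|})\le2e^{C_1t_0^2}$. So, for $0\le\lambda\le t_0/2$,
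$$\mathsf E(e^{-\lambda T})\le1-\lambda\kappa\ell+\frac{\lambda^2}2\mathsf E\big(T^2e^{\lambda|T|}\big)\le1-\lambda\kappa\ell+C_2\lambda^2,$$
where $C_2\ge1/t_0$ depends only on $\mu$. Markov's inequality with $\lambda=\kappa\ell/(2C_2)$ gives statement 2, with $c=\kappa^2/(4C_2)$.

Clearly statement 2 implies statement 3. For the last implication, number the coordinates $0,\dots,N$. Let $h=e_0$ and $x=\pm(\ell e_0+\sqrt{1-\ell^2}\,e_i)$, with $i$ uniform in $\{1,\dots,N\}$. If $\rho_0,\dots,\rho_N$ are the rows of $R$, then $\operatorname{err}(w,R)$ is the fraction of $i\ge1$ with $w\cdot\rho_i\le-\sqrt s\,w\cdot\rho_0$. Half-spaces in $\mathbf R^k$ have finite VC-dimension. So as $N\to\infty$ this fraction converges almost surely, uniformly in $w$, to
$$\mathsf P_\xi(w\cdot\xi\le-\sqrt s\,w\cdot\rho_0),$$
where $\xi$ is a fresh row.

With probability at least $\frac12$ we have $\|\rho_0\|_1\le2k$. Suppose this happens. The vector $w=0$ has error 1. Scale any other $w$ so that its largest coordinate has $|w_j|=1$; then $w\cdot\rho_0\le2k$. An error occurs whenever $w_j\xi_j\le-2\sqrt s\,k$ and the remaining terms of $w\cdot\xi$ have a nonpositive sum. By independence and symmetry,
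$$\mathcal E_k(\mu,\ell)\ge\tfrac14\,\mathsf P(r_1\ge2\sqrt s\,k).$$
So statement 3 implies statement 1. □

For example, two-sided exponential weights preserve robust half-spaces at an exponential rate, although they do not preserve lengths at such a rate. Log-normal weights with random signs do neither, although all their moments are finite.

## 5. Discussion

### 5.1. The price of simple neurons

The following table compares the exponents.

| $\ell$ | Signs, projected normal | Signs, best half-space | Best random linear map |
|---|---|---|---|
| 0.5 | 0.131 | 0.144 | 0.144 |
| 0.8 | 0.368 | 0.511 | 0.511 |
| 0.9 | 0.495 | 0.679 | 0.830 |
| 0.99 | 0.662 | 0.693 | 1.959 |

One might expect precise weights to matter most for fine distinctions. The opposite is true. For concepts of low or moderate robustness, which need the most neurons, one bit per weight costs nothing in the exponent. Precision helps only for the most robust concepts. There the exponent of normal weights grows without bound, while that of signs stops at $\ln2$, the rate at which all neurons are blind in the example of the introduction.

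### 5.2. Open problems

Theorem 3 is asymptotic in $k$, and its constant $C$ is not explicit. Is $\mathcal E_k(\mu,\ell)\le M_\mu(s)^k$ for every $k$ when the weights are signs?

We have measured expected error, so we do not claim that Corollary 3 is optimal for every pair $(\epsilon,\delta)$. What is the exact trade-off between the two?

Finally, what is the exponent for weights that satisfy Theorem 6 but are not strictly sub-Gaussian? Do balls and intersections of half-spaces also have a critical robustness?

## Appendix

**Proof:** (of Lemma 2.) Suppose the lemma fails. Then there is a sequence of pairs $(u,z)$ that satisfy the hypotheses with $\eta\to0$ and violate the conclusion. Let $\tau=\eta^{1/3}<1$ and
$$S_1=\{i:|u_i|>\tau\},\qquad S_2=\{i:|z_i|>\tau\}.$$
Let $S_3$ consist of the remaining coordinates.

The sets $S_1$ and $S_2$ are disjoint because $\tau^2>\eta$, and each has at most $\tau^{-2}$ elements. On $S_1$ we have $|z_i|\le\tau^2$, so $\|z_{S_1}\|\le\tau$. Likewise $\|u_{S_2}\|\le\tau$. Since $u\cdot z=0$, it follows that $|u_{S_3}\cdot z_{S_3}|\le2\tau$.

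Pass to a subsequence along which $u_{S_1}\cdot r$ and $z_{S_2}\cdot r$ converge in distribution, and $\|u_{S_3}\|$ and $\|z_{S_3}\|$ converge. All coefficients on $S_3$ are at most $\tau$ in absolute value. By Lindeberg's central limit theorem, $(u_{S_3}\cdot r,\ z_{S_3}\cdot r)$ converges to a normal pair, possibly degenerate, with covariance zero. The three blocks of coordinates are independent, and $u_{S_2}\cdot r$ and $z_{S_1}\cdot r$ tend to zero in $L^2$. Hence $(U,Z)$ converges in distribution to a pair of *independent* variables $(U_\infty,Z_\infty)$. By (1) and Fatou's lemma, $\mathsf E(e^{aZ_\infty})\le e^{a^2/2}$ for all $a$.

Let $W=e^{-tU^2-\sqrt t\,UZ}$. Completing the square gives $W\le e^{Z^2/4}$, so $\mathsf E(W^{3/2})\le2$ by (1). The variables $W$ are therefore uniformly integrable, and
$$\lim\mathsf E(W)=\mathsf E\big(e^{-tU_\infty^2-\sqrt t\,U_\infty Z_\infty}\big)\le\mathsf E\big(e^{-tU_\infty^2/2}\big)=\lim\mathsf E\big(e^{-tU^2/2}\big)\le M_\mu(t).$$
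This contradicts the choice of the sequence. □
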